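# Quantum Control at the Boundary with noisy phases: error bounds and controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a free particle on a compact connected metric graph without vertices of degree one. It is controlled through smooth quasi-δ vertex conditions whose phases are perturbed by a nondegenerate finite-state Markov noise. We prove that the system is approximately controllable if and only if either the speed of the phases or the strength of the δ-couplings is left unbounded. For each fixed bound on the speed, the least infidelity attainable within time $T$ with strengths at most $\Gamma$ is of order $1/(1+\min\{T,\Gamma\})$. This holds for finite superpositions of Dirichlet modes with different populations.

## 1. Introduction

It will be determined how far approximate controllability of a quantum circuit survives when the phases in its vertex conditions fluctuate. A lower bound on the error will be proved, together with two constructions that show its limits.

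Balmaseda's thesis [1] proposes to steer a free particle on a metric graph by varying quasi-δ vertex conditions. It states approximate controllability for a class of such systems with fixed δ-couplings [1, Thm. 6.7, Cor. 6.8]. The approach is developed in [2, 3, 4]. In particular, [3] treats graph-like manifolds, with piecewise $C^1$ phases whose derivative is bounded almost everywhere by any given constant. One motivation, given in [1, §7], is the hope that acting only on the boundary avoids decoherence. In all these works the phases are exactly known.

In a device the phases are set by fluxes or voltages, whose noise is commonly modelled by two-level fluctuators [5]. Time-dependent noise on graphs has been studied for scattering [6] and for quantum search [7]. We know of no published controllability theorem or control error bound for noisy vertex conditions.

We add a finite-state Markov noise to the phases, subject to the nondegeneracy conditions (N1) and (N2) of Section 2. These allow arbitrarily weak noise. The graph has no vertices of degree one. Controls are smooth and deterministic, vary at speed at most $c$, and have δ-strengths at most $\Gamma$. We prove the following.

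- **A lower bound** (Theorem 4.1). For $c\ge1$, every transfer that changes the populations of the Dirichlet modes in time $T$ has infidelity at least
$$\frac{\kappa}{1+\sqrt c\,\min\{T,\Gamma+\sqrt c\}} .$$
Here $\kappa>0$ depends on the graph, the noise and the two states. Thus bounded controls have an error floor that no amount of time removes.
- **Sharpness in $T$ and $\Gamma$** (Theorem 5.1). For each fixed $c>0$ and finite superpositions of Dirichlet modes, the order $1/(1+\min\{T,\Gamma\})$ is attained.
- **Removal of the floor** (Theorem 6.1). Without a speed bound, the phases alone give approximate controllability for any fixed δ-couplings. The noise need not be small and is never measured.

Several tools are borrowed. Conditioning on the present state of a Markov noise was used for Schrödinger equations by Pillet [8] and by Kang and Schenker [9]. Resonant pulses are standard, see [10]. Protection by strong or fast perturbations is the idea behind the Zeno effect and dynamical decoupling [11]. That rapid switching produces new boundary conditions was observed in [12].

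Section 2 fixes the setting and Section 3 treats the time evolution. Sections 4, 5 and 6 prove the three results.

## 2. Preliminaries

### 2.1 Quantum graphs and vertex conditions

Let $G$ be a compact connected metric graph with edge lengths $\ell_e$ and all degrees at least two. Put $\mathcal H=L_2(G)$ and $\tilde H^2=\bigoplus_eH^2(0,\ell_e)$. Inner products are antilinear in the first argument.

Let $E_v$ be the set of edge ends at the vertex $v$; a loop contributes two. We write $\psi_h$ and $\dot\psi_h$ for the value and the outward derivative of $\psi$ at the end $h$.

Given real phases $\chi=(\chi_h)$ and strengths $\gamma=(\gamma_v)$, let $H(\chi,\gamma)$ be $-\partial_x^2$ on those $\psi\in\tilde H^2$ for which there are numbers $\psi(v)$ with
$$e^{i\chi_h}\psi_h=\psi(v)\quad(h\in E_v),\qquad \sum_{h\in E_v}e^{i\chi_h}\dot\psi_h+\gamma_v\psi(v)=0. \tag{2.1}$$
These are the quasi-δ conditions of [1], where $\gamma_v=\deg v\,\tan(\delta/2)$.

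The *Dirichlet modes* are the functions $\phi_m=\sqrt{2/\ell_e}\sin(\pi jx/\ell_e)$, each supported on one edge, with $m=(e,j)$ and $\lambda_m=(\pi j/\ell_e)^2$. Let $\Sigma_e$ be the set of eigenvalues belonging to $e$, and $\Sigma=\bigcup_e\Sigma_e$. The *populations* of $\psi$ are the numbers $|\langle\phi_m,\psi\rangle|^2$.

### 2.2 Noise and controllability notions

Let $X_t$ be a stationary irreducible continuous-time Markov chain on a finite set $\Omega$, with law $\pi$ and generator $Q$. Let $\xi_h:\Omega\to\mathbb R$ be given. For a function $Y$ on $\Omega$, we write $\mathbb EY$ for its $\pi$-average and $Y^\perp=Y-\mathbb EY$. Put
$$p_{hk}=\mathbb E\,e^{i(\xi_k-\xi_h)}\qquad(h,k\in E_v).$$
We use two hypotheses.

- **(N1)** At each vertex, the functions $e^{i\xi_h}$, $h\in E_v$, are linearly independent.
- **(N2)** All $p_{hk}$ are nonzero.

Both hold for independent symmetric telegraph noises $\xi_h=\pm\xi_0$ with $0<\xi_0<\pi/2$.

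**Definition 2.1.** A *control* is a smooth deterministic curve $(\theta(t),\gamma(t))$, $0\le t\le T$. For $c>0$ and $\Gamma\ge0$, it belongs to $\mathcal U(c,\Gamma)$ if
$$|\theta_h'|\le c,\qquad |\gamma_v|\le\Gamma,\qquad |\gamma_v'|\le c\,\Gamma .$$
The class $\mathcal U(c,\infty)$ imposes only the first condition, and $\mathcal U(\infty,\Gamma)$ only the second.

The state solves
$$i\partial_t\psi=H\big(\theta(t)+\xi(X_t),\gamma(t)\big)\psi,\qquad\psi(0)=\psi_0 .$$
Initial and target states $\psi_0,\psi_1$ are deterministic unit vectors. With $\rho(t)=\mathbb E|\psi(t)\rangle\langle\psi(t)|$, define the impurity, the infidelity and the mean-square error by
$$\mathcal D=1-\operatorname{tr}\rho(T)^2,\qquad \mathcal I=1-\langle\psi_1,\rho(T)\psi_1\rangle,\qquad \mathcal E=\mathbb E\|\psi(T)-\psi_1\|^2 .$$
Then $\mathcal D/2\le\mathcal I\le\mathcal E$.

**Definition 2.2.** The system is *approximately controllable* in a class of controls if, for all $\psi_0,\psi_1$, the infimum of $\mathcal E$ over the class and over $T$ is zero.

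Our lower bounds concern $\mathcal D$ and $\mathcal I$, so they do not come from a random global phase.

**Example: Simple Loop 1.** On one loop with ends $\pm$, only $\chi_+-\chi_-$ matters, and $\gamma=0$ gives quasi-periodic conditions. A single symmetric fluctuator, $\xi_-=0$ and $\xi_+=\pm\xi_0$ with $0<\xi_0<\pi/2$, satisfies (N1) and (N2). △

## 3. Time evolution

### 3.1 Test functions

Let $(\chi(t),\gamma(t))$ be smooth. As in [1], multiply by $e^{i\tilde\chi}$, where $\tilde\chi$ is affine on each edge with end values $\chi_h$. The equation is then governed by the forms
$$\int_G\Big(|(\partial_x-i\partial_x\tilde\chi)\varphi|^2-\partial_t\tilde\chi\,|\varphi|^2\Big)+\sum_v\gamma_v|\varphi(v)|^2$$
on the continuous $H^1$ functions.

We use Kisyński's theorem [13], see also [4, Thm. 3.1]: closed forms with a common domain, uniformly bounded below and $C^2$ in time, generate a unitary propagator which gives $C^1$ strong solutions for data in the operator domain. We thus obtain a propagator $U(t,s)$ for $H(t)=H(\chi(t),\gamma(t))$. For piecewise smooth data, and hence along almost every noise path, we compose these propagators.

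A *test function* is a curve $\Phi$, of class $C^1$ in $\mathcal H$ and continuous in $\tilde H^2$, with $\Phi(t)\in\operatorname{dom}H(t)$. Put $L=\partial_t-i\partial_x^2$. Pairing $\Phi$ with strong solutions gives
$$\frac d{dt}U(0,t)\Phi(t)=U(0,t)L\Phi(t),\qquad \|U(t,s)\Phi(s)-\Phi(t)\|\le\int_s^t\|L\Phi\| . \tag{3.1}$$
Every $\zeta\in C_c^\infty$, meaning smooth and supported away from the vertices, is a test function for all vertex conditions.

Fix real $f_0,f_1\in C_c^\infty([0,1))$ with $f_0(0)=1$, $f_0'(0)=f_1(0)=0$ and $f_1'(0)=-1$. Let $x_h$ be the distance along the edge to the end $h$. For $0<\delta\le\delta_G:=\min\{1,\min_e\ell_e/2\}$, the function
$$B_\delta(y,z)=\sum_h\big(y_hf_0(x_h/\delta)+\delta z_hf_1(x_h/\delta)\big)$$
has boundary values $y_h$ and outward derivatives $z_h$. If $|y|+\delta^2|\partial_ty|\le A_0$ and $|z|+\delta^2|\partial_tz|\le A_1$, scaling gives
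$$\delta^{-2}\|B_\delta(y,z)\|+\|LB_\delta(y,z)\|\le C\big(\delta^{-3/2}A_0+\delta^{-1/2}A_1\big). \tag{3.2}$$

**Lemma 3.1.**

(i) As $t-s\to0$, $U(t,s)\to I$ strongly, uniformly over all piecewise smooth $(\chi,\gamma)$.

(ii) Let $\chi$ be smooth and $\gamma$ constant. Let $\chi^n=\chi(t_j)$ on $[t_j,t_{j+1})$, for partitions whose mesh tends to zero. Then the propagators of $H(\chi^n,\gamma)$ converge strongly to $U(t,s)$.

*Proof.* For (i), apply (3.1) to $\zeta\in C_c^\infty$ and use density.

For (ii), let $\Phi$ be a strong solution for $\chi$. It is bounded in $\tilde H^2$, hence pointwise. On each step,
$$\Phi^n=\exp\Big(i\sum_h(\chi_h-\chi^n_h)f_0(x_h/\delta)\Big)\Phi$$
is a test function for $\chi^n$, and
$$\|L\Phi^n\|\le C\sqrt\delta+C_\delta\|\chi-\chi^n\|_\infty .$$
The norms of its jumps add up to at most $C\sqrt\delta$, and $\Phi^n\to\Phi$ uniformly in time. Apply (3.1), let $n\to\infty$, and then let $\delta\to0$. ∎

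### 3.2 The averaged evolution

For $\sigma\in\Omega$, let $U_\sigma$ be the propagator of $H(\theta(t)+\xi(\sigma),\gamma(t))$. Define
$$\Psi(t,\sigma)=\mathbb E[\psi(t)\mid X_t=\sigma],\qquad R(t,\sigma)=\mathbb E\big[\,|\psi(t)\rangle\langle\psi(t)|\ \big|\ X_t=\sigma\big].$$
Operators carry the Hilbert–Schmidt norm, and functions of $\sigma$ the norm of $L_2(\pi)$. A *test family* is a choice of a test function $\Phi(\cdot,\sigma)$ for each $U_\sigma$. Its *residual* is $F=L\Phi+Q\Phi$.

**Lemma 3.2.** There is $\mathfrak g>0$, depending only on $Q$, such that for $Y=\Psi$ and for $Y=R$ the norm $\|Y(t)\|$ is nonincreasing and
$$2\mathfrak g\int_0^T\|Y^\perp\|^2\,dt\le1-\|\mathbb EY(T)\|^2. \tag{3.3}$$
For every test family and every $\zeta\in C_c^\infty$,
$$\frac d{dt}\mathbb E\langle\Phi,\Psi\rangle=\mathbb E\langle F,\Psi\rangle,\qquad \frac d{dt}\mathbb E\langle\Phi,R\zeta\rangle=\mathbb E\langle F,R\zeta\rangle+\mathbb E\langle\Phi,R\,L\zeta\rangle. \tag{3.4}$$

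*Proof.* Let $V_\sigma$ be $U_\sigma$ if $Y=\Psi$, and conjugation by $U_\sigma$ if $Y=R$. Both are unitary. Conditioning on the last jump before $t$ gives
$$\pi_\sigma Y(t,\sigma)=e^{Q_{\sigma\sigma}t}\pi_\sigma V_\sigma(t,0)Y(0)+\sum_{\sigma'\ne\sigma}\int_0^te^{Q_{\sigma\sigma}(t-s)}\pi_{\sigma'}Q_{\sigma'\sigma}V_\sigma(t,s)Y(s,\sigma')\,ds .$$
Hence $V_\sigma(0,t)Y(t,\sigma)$ is $C^1$, with derivative $V_\sigma(0,t)(Q^\dagger Y)(t,\sigma)$. Here the adjoint is taken in $L_2(\pi)$. With (3.1), the product rule gives (3.4). Moreover, by irreducibility,
$$\frac d{dt}\|Y\|^2=-\sum_{\sigma\ne\sigma'}\pi_\sigma Q_{\sigma\sigma'}\|Y(\sigma)-Y(\sigma')\|^2\le-2\mathfrak g\|Y^\perp\|^2 .$$
Integrate, using $\|Y(0)\|=1$ and $\|Y(T)\|\ge\|\mathbb EY(T)\|$. ∎

## 4. Boundary driven dynamics: a lower bound

**Theorem 4.1.** Assume (N1). The positive constants $\kappa,\tau_0$ below depend only on $G$, the noise and the states. Let $c\ge1$ and $0\le\Gamma<\infty$.

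(i) If $\psi_0$ and $\psi_1$ have different populations, every control in $\mathcal U(c,\infty)$ has $\mathcal I\ge\kappa/(1+\sqrt c\,T)$.

(ii) For any $\psi_0$, every control in $\mathcal U(c,\Gamma)$ of duration $T\ge\tau_0(\Gamma+\sqrt c)$ has
$$\mathcal D\ge\frac{\kappa}{\sqrt c\,(\Gamma+\sqrt c)} .$$

(iii) If $\psi_0$ and $\psi_1$ have different populations, every control in $\mathcal U(c,\Gamma)$ has
$$\mathcal I\ge\frac\kappa{1+\sqrt c\,\min\{T,\Gamma+\sqrt c\}} .$$

Two lemmas prepare the proof. The first says that any smooth solution on the edges, whatever its boundary values, is the mean of a test family.

**Lemma 4.2.** Assume (N1) and take a control in $\mathcal U(c,\Gamma)$ with $c\ge1$. Let $u$ be smooth on the closed edges, with $Lu=0$ and
$$|u_h|+|\partial_tu_h|\le A_0,\qquad|\dot u_h|+|\partial_t\dot u_h|\le A_1 .$$
For $\delta\le\min\{\delta_G,c^{-1/2}\}$ there is a test family $\Phi=u+w$ with $\mathbb Ew=\mathbb EF=0$ and, for all $t$ and $\sigma$,
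$$\delta^{-2}\|w\|+\|F\|\le C\big(\delta^{-3/2}A_0+\delta^{-1/2}(A_1+\Gamma A_0)\big).$$
The constant depends only on $G$ and the noise. If $A_0=0$, no assumption on $\gamma$ is needed.

*Proof.* At each vertex, consider the following linear maps on functions of $\sigma$:
$$g\mapsto\big(\mathbb E\,e^{-i\xi_h}g\big)_h,\qquad (n_h)_h\mapsto\Big(\sum_he^{i\xi_h}n_h,\ (\mathbb En_h)_h\Big).$$
The first is onto by (N1). A functional annihilating the range of the second is given by a function $y$ and numbers $z_h$ with $y=-z_he^{-i\xi_h}$ for all $h\in E_v$. There are at least two ends, so (N1) makes it zero. Thus the second map is onto too.

Using fixed linear right inverses, choose $g$ and $n_h$ with
$$\mathbb E\,e^{-i\xi_h}g=e^{i\theta_h}u_h,\qquad\sum_he^{i\xi_h}n_h=-\gamma_vg,\qquad\mathbb En_h=e^{i\theta_h}\dot u_h .$$
The data $\Phi_h=e^{-i(\theta_h+\xi_h)}g$ and $\dot\Phi_h=e^{-i\theta_h}n_h$ satisfy (2.1). Their means are $u_h$ and $\dot u_h$.

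Put $w=B_\delta(\Phi_h-u_h,\dot\Phi_h-\dot u_h)$. Then $w$ and $F=Lw+Qw$ have mean zero. A time derivative costs at most a factor $Cc\le C\delta^{-2}$ in the bounds on the data, so (3.2) applies. If $A_0=0$, then $g=0$ and $\gamma$ does not enter. ∎

The second lemma says that the overlap with such a family cannot drop while the state stays nearly pure.

**Lemma 4.3.** Let $\phi$ be a Dirichlet mode, $\alpha=|\langle\phi,\psi_0\rangle|$, and $0<\eta\le\alpha/6$. There is $\kappa_0>0$, depending only on $\phi$, $\eta$ and the noise, with the following property.

Let $\Phi$ be a test family on $[0,\tau]\subset[0,T]$ with $\mathbb EF=0$ and $\|F\|\le B$, where $B\ge1$. Suppose that
$$\|\Phi(t,\sigma)-\mu(t)\phi\|\le\eta$$
for a deterministic scalar function with $|\mu|\le1$ and $\mu(0)=1$. If $\mathcal D\tau B^2\le\kappa_0$, then
$$|\mu(\tau)|\,\langle\phi,\rho(\tau)\phi\rangle^{1/2}\ge\alpha-3\eta .$$

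*Proof.* We use an interior function as a phase reference. Fix $\zeta\in C_c^\infty$ with $\|\zeta-\phi\|\le\eta$. Put $\zeta_1=L\zeta$, $u=\mathbb E\Phi$, and
$$a=\mathbb E\langle\Phi,R\zeta\rangle,\qquad b=\langle\zeta,\rho\zeta\rangle,\qquad q=|a|/\sqrt b,\qquad r=\|R^\perp\|\le1 .$$
We have $q(0)=|\langle u(0),\psi_0\rangle|\ge\alpha-\eta$. By the Cauchy–Schwarz inequality,
$$q\le\big(\mathbb E|\langle\Phi(t,X_t),\psi(t)\rangle|^2\big)^{1/2}\le|\mu|\,\langle\phi,\rho\phi\rangle^{1/2}+\eta\le\sqrt b+2\eta. \tag{4.1}$$

Lemma 3.2 gives $2\mathfrak g\int_0^Tr^2\le\mathcal D$ and
$$1-\operatorname{tr}\rho(t)^2=1-\|R(t)\|^2+r(t)^2\le\mathcal D+r(t).$$
The norm of $\rho\wedge\rho$ is the product of the two largest eigenvalues of $\rho$. It is therefore at most $1-\operatorname{tr}\rho^2$, and so
$$\big|\langle u,\rho\zeta_1\rangle\langle\zeta,\rho\zeta\rangle-\langle u,\rho\zeta\rangle\langle\zeta,\rho\zeta_1\rangle\big|\le C(\mathcal D+r). \tag{4.2}$$

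Put $z=\langle\zeta,\rho\zeta_1\rangle/b$. Since $F$ and $\Phi-u$ have mean zero, (3.4) gives
$$b'=2b\operatorname{Re}z,\qquad a=\langle u,\rho\zeta\rangle+O(r),\qquad a'=\langle u,\rho\zeta_1\rangle+O(Br).$$
As long as $\sqrt b\ge\eta$, (4.2) yields $|a'-za|\le C(\mathcal D+Br)$. Also
$$(a/\sqrt b)'=(a'-za)/\sqrt b+i(\operatorname{Im}z)\,a/\sqrt b ,$$
and the last term does not change the modulus. Consequently
$$|q(t)-q(0)|\le C\big(\tau\mathcal D+B\sqrt{\tau\mathcal D}\big)\le\eta$$
if $\kappa_0$ is small enough.

Then $q\ge\alpha-2\eta$, and (4.1) gives $\sqrt b\ge\alpha-4\eta\ge2\eta$. Since $\sqrt{b(0)}\ge\alpha-\eta$, continuity shows that the condition $\sqrt b\ge\eta$ persists up to $\tau$. The claim follows from (4.1). ∎

*Proof of Theorem 4.1.* We take $\delta=\delta_0/\sqrt c$, with $\delta_0$ small and independent of $c,\Gamma,T$.

(i) Populations sum to one, so some mode $\phi$, with eigenvalue $\lambda$, satisfies
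$$6\eta:=|\langle\phi,\psi_0\rangle|-|\langle\phi,\psi_1\rangle|>0 .$$
Apply Lemma 4.2 to $u=e^{-i\lambda t}\phi$, for which $A_0=0$. We get $\|w\|\le C\delta^{3/2}\le\eta$, and we may take $B^2=C\sqrt c$.

By Lemma 4.3 with $\tau=T$, either $C\mathcal DT\sqrt c>\kappa_0$ or
$$|\langle\phi,\psi_0\rangle|-3\eta\le\langle\phi,\rho(T)\phi\rangle^{1/2}\le|\langle\phi,\psi_1\rangle|+\sqrt{\mathcal I}.$$
In the first case use $\mathcal I\ge\mathcal D/2$. In the second, $\mathcal I\ge9\eta^2$.

(ii) Choose a mode $\phi$ with $\alpha>0$ and put $\eta=\alpha/6$. Let $W$ be any solution of $\partial_x^2W+\lambda W=i\phi$ on the edge of $\phi$, extended by zero. With $\tau=\tau_0(\Gamma+\sqrt c)$, define
$$u=e^{-i\lambda t}\big[(1-t/\tau)\phi+W/\tau\big],\qquad0\le t\le\tau .$$
Then $Lu=0$, and we may take $A_0=C/\tau$ and $A_1=C$.

If $\tau_0\ge1/\delta_0$, then $\tau\ge\Gamma$ and $\tau\ge1/\delta$. Lemma 4.2 then gives $\|F\|\le C\delta^{-1/2}$ and $\|w\|\le C\delta^{3/2}$. Choose $\delta_0$ small, and then $\tau_0$ large, so that $\|w\|+\|W\|/\tau\le\eta$.

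Lemma 4.3 applies with $\mu=e^{-i\lambda t}(1-t/\tau)$ and $B^2=C\sqrt c$. Its conclusion is false, because $\mu(\tau)=0$. Hence $C\mathcal D\tau\sqrt c>\kappa_0$.

(iii) Use (i) for $T\le\tau_0(\Gamma+\sqrt c)$ and (ii) otherwise. ∎

## 5. Boundary driven dynamics: slow controls

**Theorem 5.1.** Assume (N2). Let $c>0$, and let $\psi_0,\psi_1$ be finite superpositions of Dirichlet modes. There is $C$ such that, for each $\Gamma\ge1$, some control with $\gamma_v\equiv\Gamma$, $|\theta_h'|\le c$ and duration at most $C\Gamma$ has $\mathcal E\le C/\Gamma$.

In this section $\beta=1/\Gamma$, and constants are independent of $\beta$. We first reduce the problem to a deterministic one.

**Lemma 5.2.** Let $\gamma_v\equiv1/\beta$, $|\theta'_h|\le c$ and $T\le C_0/\beta$. For a deterministic $u\in C^1([0,T];\tilde H^2)$, put
$$d_h=u_h+\beta\sum_{k\in E_v}p_{hk}e^{i(\theta_k-\theta_h)}\dot u_k\qquad(h\in E_v).$$
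Suppose that $|\dot u_h|+|\partial_t\dot u_h|\le C_0$ and
$$\|Lu\|+|d_h|+|\partial_td_h|\le\frac{C_0\beta}{1+T},\qquad\|u(0)-\psi_0\|+\|u(T)-\psi_1\|\le C_0\beta .$$
Then $\mathcal E\le C\beta$, where $C$ depends only on $C_0$, $c$, $G$ and the noise.

*Proof.* Write $\chi=\theta+\xi$, and put
$$y_h=-\beta\sum_{k\in E_v}e^{i(\chi_k-\chi_h)}\dot u_k-u_h .$$
Then $\Phi=u+B_{\delta_G}(y,0)$ is a test family. We have $\mathbb Ey_h=-d_h$, while $y_h^\perp$ and $\partial_ty_h^\perp$ are $O(\beta)$. Thus
$$\|\Phi-u\|+\|F^\perp\|\le C\beta,\qquad\int_0^T\|\mathbb EF\|\le C\beta .$$
Since $1-\|\mathbb E\psi(T)\|^2\le\mathcal E$, (3.3) and (3.4) give
$$\mathcal E=2-2\operatorname{Re}\langle\psi_1,\mathbb E\psi(T)\rangle\le C\beta+C\beta\int_0^T\|\Psi^\perp\|\le C\beta+C\sqrt{\beta\mathcal E}.$$
Hence $\mathcal E\le C\beta$. ∎

Errors $\sqrt{\mathcal E}$ are subadditive when controls are concatenated. Indeed, the intermediate target states are deterministic, the propagators are unitary, and the noise is stationary.

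Let $S$ be a finite set of modes. Call a mode $n^*\notin S$, on an edge $e^*$, *isolated from $S$* if the following holds for every $n\in S$, with $\omega=\lambda_{n^*}-\lambda_n$:

- (a) $\lambda_m-\omega<0$ for all $m\in S$;
- (b) $\lambda_m+\omega\notin\Sigma_{e^*}$ for all $m\in S\cup\{n^*\}$, $m\ne n$, on the same edge as $n$.

Every edge carries such modes. Take $n^*=(e^*,N)$ with $N$ large and $\operatorname{dist}(\sqrt2N,\mathbb Z)\ge1/5$; one of any two consecutive integers satisfies the last condition. Then (a) is clear. Condition (b) for $m\in S$ holds because the gaps of $\Sigma_{e^*}$ grow. For $m=n^*$, a violation would give $2N^2-j^2=M^2$, where $n=(e^*,j)$ and $M\in\mathbb N$. This implies $|\sqrt2N-M|\le j^2/N$, which is excluded.

**Lemma 5.3.** Assume (N2) and let $c>0$. Let $n\in S$, and let $n^*$ be isolated from $S$. Suppose that their edges have ends $h\ne h^*$ at a common vertex. Let $\mathcal R(\vartheta,\varphi)$ act on the coefficients of $\phi_n,\phi_{n^*}$ by
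$$\begin{pmatrix}\cos\vartheta&ie^{-i\varphi}\sin\vartheta\\ ie^{i\varphi}\sin\vartheta&\cos\vartheta\end{pmatrix}$$
and fix the other modes.

For $\beta\le1$, $\vartheta\in[0,\pi/2]$ and $\varphi\in\mathbb R$, there is a control with $\gamma_v\equiv1/\beta$, speed at most $c$ and duration at most $C/\beta$, with the following properties:

- its phases are constant and in $2\pi\mathbb Z$ near both endpoints;
- it takes every unit $\psi_0$ spanned by $S\cup\{n^*\}$ to $D_2\mathcal R(\vartheta,\varphi)D_1\psi_0$ with $\mathcal E\le C\beta$.

Here $D_1,D_2$ are diagonal unitaries independent of $\varphi$ and $\psi_0$, and $C$ is independent of $\beta,\vartheta,\varphi,\psi_0$.

*Proof.* **The pulse.** Put $\omega=\lambda_{n^*}-\lambda_n$ and $s_m=\sum_k\dot\phi_{m,k}^2$. Take $\theta_k=\nu_kt$ for $k\ne h$, and
$$\theta_h=\nu_ht+\epsilon\sin\big((\nu_{h^*}-\nu_h-\omega)t+\varphi_1(\beta t)\big),\qquad\varphi_1(s)=\varphi_0+(s_{n^*}-s_n)s .$$
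Choose $\epsilon>0$ and a cube of values of $\nu$ so small that the speed is at most $c/6$ and the Bessel function value $J_1(\epsilon)$ is nonzero.

We look for $u=u^0+\beta u^1$, with
$$u^0=\sum_{m\in S\cup\{n^*\}}a_m(\beta t)e^{-i\lambda_mt}\phi_m,\qquad u^1_k=-\sum_{k'}p_{kk'}e^{i(\theta_{k'}-\theta_k)}\dot u^0_{k'} . \tag{5.1}$$
Here $k'$ runs over the ends at the vertex of $k$. Expand using $e^{i\epsilon\sin x}=\sum_jJ_j(\epsilon)e^{ijx}$. Each $u_k^1$ becomes a series of terms $y(\beta t)e^{-i\mu t}$. Call a term *resonant* if $\mu$ is a Dirichlet eigenvalue of the edge of $k$.

**Nonresonant terms.** The frequency $\mu$ is independent of $\nu$ only when $k=k'$, or when $\{k,k'\}=\{h,h^*\}$ and $j=1$. In all other cases it is an affine function of $\nu$ with a nonzero integer gradient.

The set $\Sigma$ has boundedly many points per unit interval. For each of these other frequencies, the set of $\nu$ in the cube with $\operatorname{dist}(\mu,\Sigma)<\eta$ therefore has measure at most $C\eta$, for $\eta\le1$. Summing over $j$, we can fix $\nu$ so that all of them satisfy
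$$\operatorname{dist}(\mu,\Sigma)\ge C^{-1}(1+|j|)^{-2}.$$

For each nonresonant term, include $y(\beta t)e^{-i\mu t}W$ in $u^1$. Here $\partial_x^2W+\mu W=0$ on the edge of $k$, with value $1$ at $k$ and $0$ at the other end. The resolvent bound for the Dirichlet Laplacian shows that $\|W\|_{H^2}$ grows at most polynomially in $j$. Since $|J_j(\epsilon)|\le(\epsilon/2)^{|j|}/|j|!$, the series and its time derivative converge uniformly in $\tilde H^2$.

**Resonant terms.** By (a) and (b), these are the terms with $k=k'$ and the two terms that exchange $n$ and $n^*$. Collect those of frequency $\lambda_m$ on the edge of $m$ into boundary values $y_k$. Include in $u^1$ the term $e^{-i\lambda_mt}W_m$, where
$$-\partial_x^2W_m-\lambda_mW_m=ia_m'\phi_m,\qquad(W_m)_k=y_k,\qquad W_m\perp\phi_m .$$
By Green's formula, this is solvable exactly when $ia_m'=\sum_k\dot\phi_{m,k}y_k$.

Put $a_m(s)=e^{is_ms}b_m(s)$ and $\varkappa=p_{h^*h}J_1(\epsilon)\dot\phi_{n,h}\dot\phi_{n^*,h^*}$, which is nonzero by (N2). The solvability conditions become
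$$b_{n^*}'=i\varkappa e^{i\varphi_0}b_n,\qquad b_n'=i\bar\varkappa e^{-i\varphi_0}b_{n^*},\qquad b_m'=0\ \text{ otherwise}.$$
Their flow at slow time $s=\vartheta/|\varkappa|$ is $\mathcal R(\vartheta,\varphi_0+\arg\varkappa)$.

**The error.** In $Lu$, only the slow time derivative of $\beta u^1$ remains, so $Lu=O(\beta^2)$. By (5.1), $d_k$ and $\partial_td_k$ are also $O(\beta^2)$. Lemma 5.2 thus applies on the interval of length $\vartheta/(|\varkappa|\beta)$.

Finally, add intervals of length $4\pi/c$ before and after the pulse. On each, extend the phases by the same formulas, subtract multiples of $2\pi$ so that they lie in $[-\pi,\pi]$ at the junction, and multiply by a cutoff of slope at most $c/(2\pi)$. The speed stays at most $c$. Lemma 5.2 applies on these intervals with $u$ the free Dirichlet evolution, which contributes only diagonal factors. ∎

*Proof of Theorem 5.1.* Let $S$ contain the modes occurring in $\psi_0$ or $\psi_1$, and fix an edge $e_0$.

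Suppose some $n\in S$ is not on $e_0$. Choose an isolated mode $n^*$ on an adjacent edge closer to $e_0$. A pulse with $\vartheta=\pi/2$ moves the amplitude of $n$ to $n^*$. Replace $n$ by $n^*$ in $S$. After finitely many steps, all of $S$ lies on $e_0$.

Next choose an end $h$ of $e_0$, another end $h^*$ at the same vertex, and a mode $n^*$ on the edge of $h^*$ isolated from $S$. For each $n\in S$ in turn, choose $\vartheta$ from the moduli of the two amplitudes, and then choose $\varphi$, so as to empty $n$ into $n^*$. This takes $\psi_0$ to a multiple of $\phi_{n^*}$.

Since $\mathcal R(\vartheta,\varphi)^{-1}=\mathcal R(\vartheta,\varphi+\pi)$, the same procedure can be solved backwards from $\psi_1$. It gives pulses that take a multiple of $\phi_{n^*}$ to $\psi_1$. Between the two lists, insert two pulses with $\vartheta=\pi/2$, from $n^*$ to some $n\in S$ and back. Their angles $\varphi$ can be chosen to match the two multiples.

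The number of pulses and the modes involved do not depend on $\beta$. Adding multiples of $2\pi$ to the phases makes the concatenation smooth. Subadditivity of $\sqrt{\mathcal E}$ concludes the proof. ∎

**Corollary 5.4.** Assume (N1) and (N2), and fix $c>0$. Let $\psi_0,\psi_1$ be finite superpositions of Dirichlet modes with different populations. There is $C$ such that, for all $T>0$ and $\Gamma\ge0$,
$$\frac{C^{-1}}{1+\min\{T,\Gamma\}}\le\inf\mathcal I\le\inf\mathcal E\le\frac C{1+\min\{T,\Gamma\}},$$
where the infima are over controls in $\mathcal U(c,\Gamma)$ of duration at most $T$.

*Proof.* For the lower bound, use Theorem 4.1(iii) with $\max\{c,1\}$. For the upper bound, let $C_1$ be the constant of Theorem 5.1 and use the strength $\min\{\Gamma,T/C_1\}$ if it is at least one. Otherwise use $\mathcal E\le4$. ∎

## 6. Boundary driven dynamics: fast controls

### 6.1 The controllability problem with fixed couplings

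**Theorem 6.1.** Assume (N2) and fix any real constants $\gamma_v$. The system is approximately controllable by smooth phases $\theta$, with the strengths held at $\gamma$.

We imitate a strong δ-coupling by rapid phase modulation. The coupling produced by a single frequency depends on the unknown noise value, because the emitted waves travel around the graph. Two suitably paired frequencies cancel this dependence.

**Lemma 6.2.** Let $\Xi$ be a finite set of phase vectors, and let $\Gamma\ge\max_v\gamma_v$. There are smooth phase functions $\theta^n(t)$ such that, for every $\chi\in\Xi$ and $s<t$, the propagator from $s$ to $t$ of $H(\chi+\theta^n(\cdot),\gamma)$ converges strongly to $e^{-i(t-s)H(\chi,\Gamma)}$.

*Proof.* Choose an end $h_v$ at each vertex. For a given $\chi$, we absorb the factors $e^{i\chi_h}$ into the boundary values and derivatives.

**Step 1: an auxiliary problem.** For real $z\ne0$, consider the problem of finding $W$ and numbers $W(v)$ with
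$$-\partial_x^2W=zW,\qquad W_h-W(v)=y_h,\qquad|z|^{-1/2}\sum_{h\in E_v}\dot W_h=y_v . \tag{6.1}$$
This is a square linear system, invertible unless $z$ is an eigenvalue of $H(\chi,0)$. Let $W^v(z)$ be the solution with $y_{h_v}=-1$ and all other data zero. Put
$$m_v(z)=-|z|^{-1/2}\dot W^v(z)_{h_v}.$$

For $z=-K^2$, use the basis $e^{-Kx},e^{-K(\ell_e-x)}$ on each edge. As $K\to\infty$, the matrix converges to an invertible one in which the vertices are decoupled. Solving that system gives $m_v(-K^2)\to1-1/\deg v$.

For $z=K^2$, use the basis $\cos Kx,\sin Kx$. The matrix is then a continuous function of the point $(e^{iK\ell_e})_e$. Conjugating this point and changing the sign of the sine coefficients preserves all boundary values and reverses all scaled derivatives. Hence conjugation preserves invertibility and changes the sign of $m_v$, for every $\chi$.

**Step 2: the modulation.** Fix $\eta>0$, and take $K>0$ such that $K^2$ is not an eigenvalue of any $H(\chi,0)$, $\chi\in\Xi$. By Dirichlet's simultaneous approximation theorem, there are arbitrarily large $N$ with all $e^{iN\ell_e}$ as close to $1$ as we wish. By Step 1 we can therefore choose $\omega_{v,1}$ near $K^2$ and $\omega_{v,2}$ near $(N-K)^2$ with
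$$|m_v(\omega_{v,1})+m_v(\omega_{v,2})|<\eta\qquad\text{for all }v\text{ and all }\chi\in\Xi .$$
This condition is open. We may thus also require that no nontrivial integer combination of the $\omega_{v,j}$ is zero or an eigenvalue of any $H(\chi,0)$.

Let $\mathcal F$ be the set of nonzero sums of at most three numbers $\pm\omega_{v,j}$. By Dirichlet's theorem again, we can let $\Lambda\to\infty$ along a sequence such that
$$e^{i\Lambda\sqrt\omega\,\ell_e}\to e^{i\sqrt\omega\,\ell_e}\qquad\text{for all }e\text{ and all positive }\omega\in\mathcal F .$$
For large $\Lambda$, problem (6.1) is then uniformly solvable at $z=\Lambda^2\omega$ for all $\omega\in\mathcal F$. For bounded data, $W$ and $\Lambda^{-1}\partial_xW$ are bounded.

Put $\epsilon=\Lambda^{-1/2}$ and $w_v=(\Gamma-\gamma_v)/(2-2/\deg v)$. Use the phases $\theta_h=\epsilon a_h$, where
$$a_{h_v}(t)=2\sum_{j=1,2}w_v^{1/2}\omega_{v,j}^{-1/4}\cos(\Lambda^2\omega_{v,j}t)$$
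and $a_h=0$ at the other ends. The numbers
$$\gamma_v^\Lambda=\gamma_v+w_v\sum_{j,\pm}m_v(\pm\Lambda^2\omega_{v,j})$$
satisfy $|\gamma^\Lambda_v-\Gamma|\le w_v\eta+o(1)$ for every $\chi\in\Xi$.

**Step 3: a test function.** Let $H(\chi,\Gamma)f=\lambda f$. Add to $f$ a term $B_{\delta_G}(0,\cdot)$ of size $O(\eta)+o(1)$, to obtain $\tilde f$ with the same vertex values and
$$\sum_{h\in E_v}\dot{\tilde f}_h+\gamma_v^\Lambda f(v)=0. \tag{6.2}$$
We must satisfy
$$e^{i\epsilon a_h}\Phi_h=\Phi(v),\qquad\epsilon^2\Big(\sum_{h\in E_v}e^{i\epsilon a_h}\dot\Phi_h+\gamma_v\Phi(v)\Big)=0. \tag{6.3}$$
We try
$$\Phi=e^{-i\lambda t}\big(\tilde f+\epsilon W_1+\epsilon^2W_2+\epsilon^3W_3\big),\qquad W_l=\sum_\omega e^{-i\Lambda^2\omega t}W_{l,\omega},$$
with the same expansion for $\Phi(v)$. For $\omega\neq0$ we require $-\partial_x^2W_{l,\omega}=\Lambda^2\omega W_{l,\omega}$, and we count $\epsilon^2\dot W_{l,\omega}$ as being of order one.

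At order $\epsilon^l$ and frequency $\omega\ne0$, (6.3) is problem (6.1) for $W_{l,\omega}$, with bounded data determined by earlier terms. In particular,
$$W_1=i\sum_{v,j,\pm}w_v^{1/2}\omega_{v,j}^{-1/4}f(v)\,e^{\mp i\Lambda^2\omega_{v,j}t}\,W^v(\pm\Lambda^2\omega_{v,j}).$$
Frequencies at odd orders are sums of an odd number of the $\pm\omega_{v,j}$, so they do not vanish. Among $l=1,2,3$, frequency zero therefore occurs only for $l=2$.

There we satisfy the first equation of (6.3) with a bounded term $W_{2,0}=B_{\delta_G}(\cdot,0)$. In the second equation, the zero-frequency part of $ia_{h_v}\epsilon^2\dot W_{1,h_v}$ is $(\gamma_v^\Lambda-\gamma_v)f(v)$. That equation is thus exactly (6.2).

Now (6.3) holds up to $O(\epsilon^4)$. It remains to correct the boundary values by $O(\Lambda^{-2})$ and the outward derivatives by $O(\Lambda^{-1})$. A time derivative of these corrections costs a factor $\Lambda^2$. We make them with $B_{1/\Lambda}$, which contributes $O(\Lambda^{-1/2})$ to $L\Phi$ by (3.2).

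Each $e^{-i\Lambda^2\omega t}W_{l,\omega}$ with $\omega\ne0$ is annihilated by $L$. The resulting test function therefore satisfies, uniformly in $t$,
$$\|\Phi-e^{-i\lambda t}f\|+\|L\Phi\|\le C_f\,\eta+o(1),$$
where $C_f$ is independent of $\eta$.

Apply (3.1). A diagonal choice of $\eta\to0$ and $\Lambda\to\infty$ gives convergence on an eigenbasis of each $H(\chi,\Gamma)$. Strong convergence follows by unitarity. ∎

*Proof of Theorem 6.1.* By density and unitarity, we may assume that $\psi_0,\psi_1$ are finite superpositions of modes. Theorem 5.1 gives smooth phases and a constant strength $\Gamma\ge\max_v\gamma_v$ for which $\mathcal E$ is as small as we wish. We modify this control three times.

1. Replace the phases by a step function, using Lemma 3.1(ii).
2. On a step with value $\theta^0$, apply Lemma 6.2 with $\Xi=\theta^0+\xi(\Omega)$. Replace $(\theta^0,\Gamma)$ by $(\theta^0+\theta^n,\gamma)$.
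3. Smooth the finitely many jumps on short intervals, using Lemma 3.1(i).

Almost every noise path has finitely many jumps. In each modification, the propagator along such a path is a finite product of strongly convergent unitaries. By dominated convergence, each modification changes $\mathcal E$ by an arbitrarily small amount. ∎

**Corollary 6.3.** Assume (N1) and (N2), and let $c\in(0,\infty]$ and $\Gamma\in[0,\infty]$. The system is approximately controllable in $\mathcal U(c,\Gamma)$ if and only if $c=\infty$ or $\Gamma=\infty$.

*Proof.* Necessity follows from Theorem 4.1(iii). For $\Gamma=\infty$, use Theorem 5.1 and density. For $c=\infty$, use Theorem 6.1 with $\gamma=0$. ∎

### 6.2 Examples

**Example: Simple Loop 2.** Take the quasi-periodic loop of [1] with one fluctuator, and two states with different populations. A smooth phase of speed at most $c\ge1$ leaves an infidelity of at least $\kappa/c$, however long it acts. With faster phases, the error can be made arbitrarily small. △

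**Example 6.4.** Hypothesis (N2) cannot simply be dropped. Let $G$ have at least two edges, with independent symmetric telegraph noises $\xi_h=\pm\pi/2$. Then (N1) holds.

Reversing the noise at both ends of an edge $e$ preserves its law. It also conjugates the evolution by the operator $Z$ that changes the sign on $e$. If $\psi_0$ vanishes on $e$, then $\psi(T)$ and $Z\psi(T)$ have the same law. A target with half of its mass on $e$ satisfies $\psi_1\perp Z\psi_1$, so $\mathcal I\ge1/2$ for every control. △

## 7. Conclusions

Under nondegenerate finite-state phase noise, control at the boundary does not by itself avoid decoherence. With bounded speed and bounded couplings there is an error floor. Its order in the time and the coupling strength is given by Corollary 5.4, and lifting either bound restores approximate controllability.

We have not shown that the dependence on $c$ in Theorem 4.1 is optimal, and Theorem 6.1 gives no estimate of the speed it needs. The lower bound concerns smooth controls, so it does not cover the discontinuous protocols of [1, 3]. The constructions vary all phases independently, which on general graphs is more freedom than the simple systems of [1] have. Noise with a continuum of values also remains open.
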